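# Bitonic Minimax Programs in Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimax program minimizes a linear function subject to constraints in which a maximum takes the place of a sum. Tucker and Hu solve an $m\times n$ program whose cost columns are valleys under some row order in $O(mn+m^2)$ time, after sorting every column to find that order. We find the order and solve the program in $O(mn+m\log m)$ time, with ties allowed. For $n\ge2$ this is optimal among algebraic computation trees.

We also treat two wider classes. Matrices that mix mountain and valley columns are recognized in $O(mn+m\log m)$ time, and their programs are solved in $O(m^2n)$ time. Programs whose level sets are totally balanced are recognized and solved in $O(mn\log m)$ time. All the algorithms are deterministic.

## 1 Introduction

Many hard covering problems become easy when the items to be covered can be laid out along a line. To use this fact one must first find the line, which can cost more than the optimization that follows. The minimax programs of Tucker and Hu [20] are an example. Their algorithms find a row order that makes every cost column a valley in $O(n\,\mathrm{SORT}(m)+mn)$ time, and then solve the program in $O(mn+m^2)$ time. A known interval covering algorithm [2] removes the $m^2$ term. This leaves $O(mn\log m)$ for real entries, the best general bound we know of.

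In this paper we show that for $n\ge 2$ the complexity of the whole task is $\Theta(mn+m\log m)$. Thus the effort needed to sort one column suffices for the entire matrix. We sort only the children of P-nodes in a PQ-tree, and pay for each sort with the row orders that it eliminates. The same argument replaces $mn$ by the input size for sparse programs. It also shows that the recognition algorithm is optimal among comparison algorithms on each individual valley matrix with finite entries, when the rows arrive in random order.

We then go beyond valley columns. Tucker and Hu mention the possibility of mixing mountains and valleys, but do not pursue it. We recognize such matrices in $O(mn+m\log m)$ time and solve their programs in $O(m^2n)$ time, and we show that these programs contain the minimum-weight triangle problem. For totally balanced level sets we recognize and solve in $O(mn\log m)$ time, whereas writing out the equivalent set cover instance leads to $O(m^2n)$. We claim optimality only for the valley case.

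Section 2 gives definitions, reviews earlier work, and solves a program whose rows are already in order. Section 3 presents the recognition algorithm, the main theorem (Theorem 9), and the lower bounds. Sections 4 and 5 treat the two wider classes, and Section 6 gives an application.

## 2 Minimax Programs

A minimax program in standard form [20] is

$$\min \sum_{j=1}^n x_j\quad\text{subject to}\quad \max_j a_{ij}x_j\ge1\quad(i=1,\dots,m),\qquad x\ge0,$$

where $a_{ij}\ge0$. Its *cost matrix* $W$ has entries $w_{ij}=1/a_{ij}\in(0,\infty]$. The variable $x_j$ *covers* row $i$ if $x_j\ge w_{ij}$, and every row must be covered. When optimizing we assume that each row has a finite entry, since otherwise the program is infeasible. The *level sets* of column $j$ are the sets $S_j(t)=\{i:w_{ij}\le t\}$, where $t$ is an entry of that column.

A sequence is a *valley* if it is non-increasing and then non-decreasing. Equivalently, no term has smaller terms on both sides of it, or again, all its level sets are consecutive. A *mountain* is defined by reversing the comparisons, so a comparison test for one shape serves for the other.

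A row order is *conforming* if it makes every column a valley. Let $\Pi(W)$ be the set of conforming orders. The matrix has the *valley property* if this set is nonempty. With logarithms to base 2, put

$$H(W)=\log\frac{m!}{\max(1,|\Pi(W)|)}\le m\log m .$$

We use a random access machine that adds, subtracts and compares entries at unit cost. Column $j$ is given as a list of its $N_j$ finite entries, and $N=\sum_jN_j\le mn$. A full array can be put in this form in $O(mn)$ time.

### 2.1 Relation to Earlier Work

For two-valued columns, recognition is the consecutive ones problem, which Booth and Lueker [5] solve in linear time. The extension in [20] takes $O(mn)$ time whenever the columns can be sorted in linear time. Our algorithm needs no such assumption.

The valley property also appears in voting theory, as single-peakedness. Escoffier, Lang and Öztürk [7] recognize it in $O(mn)$ time from sorted columns without ties. Conitzer [6] shows that in a valley matrix without ties, one sorted column lets us sort any other with $O(m)$ comparisons. So $O(mn+m\log m)$ comparisons were already known to suffice for finding an order in that case. With ties, there may be no column that can guide the others. Fitzsimmons and Lackner [9] obtain $O(m^2n)$ time for rankings with ties, and $O(mn)$ when a guiding total order is available. For the special square matrices of Robinson dissimilarities, Préa and Fortin [16] obtain $O(m^2)$ time with PQ-trees.

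We borrow the column-by-column refinement of a PQ-tree from [20], and the placement of the largest entries first from [7].

### 2.2 Solving a Program in Conforming Order

Suppose that $1,\dots,m$ is a conforming order. The program is then a weighted interval covering problem, and a linear bound can be derived from Atallah, Chen and Lee [2]. For completeness we give a direct algorithm that uses only arrays.

Let $F(i)$ be the least cost of covering rows $1,\dots,i$, with $F(0)=0$. This function is non-decreasing. For finite $w_{ij}$, let $\ell_{ij}$ be the first row of $S_j(w_{ij})$. Define

$$G_j(k)=\min_{1\le h\le k}\big(F(h-1)+w_{hj}\big),\qquad G_j(0)=\infty .$$

**Lemma 1** *For $1\le i\le m$,*

$$F(i)=\min_{j:\,w_{ij}<\infty}\ \min\big\{G_j(\ell_{ij}-1),\ F(\ell_{ij}-1)+w_{ij}\big\}.$$

**Proof.** We first show that

$$F(i)=\min_j\min_{k\le i}\big(F(k-1)+\max(w_{kj},w_{ij})\big).$$

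Raising $x_j$ to at least $\max(w_{kj},w_{ij})$ covers rows $k,\dots,i$, which gives one inequality. For the other, take an optimal solution for rows $1,\dots,i$ and a variable $x_j$ that covers row $i$. Let $k$ be the first row it covers. Then $x_j\ge\max(w_{kj},w_{ij})$, and the other variables sum to at least $F(k-1)$.

For $k<\ell_{ij}$ the maximum is $w_{kj}$, and these terms give $G_j(\ell_{ij}-1)$. For $\ell_{ij}\le k\le i$ the maximum is $w_{ij}$, and $k=\ell_{ij}$ is best. ∎

**Theorem 2** *Given a conforming order, a minimax program can be solved in $O(m+n+N)$ time.*

**Proof.** Bucket the finite entries by row, and evaluate Lemma 1 for $i=1,\dots,m$. The finite entries of column $j$ occupy an interval. We store $G_j$ only on that interval, since it is infinite before it.

As $i$ crosses the interval, $\ell_{ij}$ is first non-decreasing and then non-increasing. A pointer moving one row at a time therefore tracks it in $O(N_j)$ steps. Every other operation takes constant time per finite entry.

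Finally, trace back the minimizing choices, and give each variable the largest value requested of it. The result is feasible and costs at most $F(m)$. ∎

## 3 Testing for Bitonic Columns

### 3.1 PQ-trees

A *PQ-tree* is an ordered tree whose leaves are rows. Its internal nodes are P-nodes, whose children may be permuted freely, and Q-nodes, whose children may only be reversed. Each internal node has at least two children, and we allow Q-nodes with exactly two.

The resulting leaf orders are the *frontiers* of the tree $T$, and they form a set $\Pi(T)$. Different arrangements at the nodes give different frontiers. The reverse of a frontier is a frontier. We identify a node with its subtree. We write $P(\cdots)$ and $Q(\cdots)$ for a node with the listed children, or for the child itself if only one is listed.

We use the theorem of Booth and Lueker [5]. Given subsets $U_1,\dots,U_n$ of the rows, one can build a PQ-tree whose frontiers are exactly the orders in which every $U_j$ is consecutive, or report that there are none, in $O(m+n+\sum|U_j|)$ time. One traversal then supplies parent pointers, child counts and doubly linked child lists. We maintain these from then on.

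**Lemma 3** *Let $U\ne\emptyset$ be consecutive in every frontier of $T$. Then $U$ is the leaf set of a node, or of a run of consecutive children of a Q-node. This node or run can be found in $O(|U|)$ time.*

**Proof.** Let $u$ be the lowest common ancestor of $U$, and assume $|U|>1$. Suppose that a child $c$ of $u$ meets $U$ without being contained in it. Take a frontier with a member of $U$ to the right of the block of $c$. The last leaf of that block is in $U$ and the first is not, so reversing the block disconnects $U$. Hence $U$ is a union of at least two children of $u$. If it is not the union of all of them, then $u$ must be a Q-node and these children must be consecutive.

To find them, mark the leaves in $U$, and use counters to mark a node once all its children are marked. Fewer than $2|U|$ nodes are marked. The maximal marked nodes form the answer, and their sibling links give their order. ∎

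### 3.2 Joining Valleys

An *$(a,b)$-valley* is a valley whose first term is at most $a$ and whose last term is at most $b$.

**Lemma 4** *Let $\sigma_1,\dots,\sigma_k$ be nonempty sequences with least terms $\lambda_1,\dots,\lambda_k$, and choose $p$ with $\lambda_p$ smallest. Put $\beta_0=a$ and $\beta_k=b$. For $0<i<k$ put*

$$\beta_i=\begin{cases}\lambda_i& i<p,\\ \lambda_{i+1}& i\ge p.\end{cases}$$

*Then $\sigma_1\cdots\sigma_k$ is an $(a,b)$-valley if and only if every $\sigma_i$ is a $(\beta_{i-1},\beta_i)$-valley.*

**Proof.** Fix an occurrence of $\lambda_p$ in $\sigma_p$. The concatenation is a valley exactly when it is non-increasing up to that occurrence and non-decreasing afterwards. For $\sigma_p$ this means being a valley.

For $i<p$ it means two things. First, $\sigma_i$ is non-increasing, that is, a valley whose last term is at most $\lambda_i$. Second, the first term of $\sigma_{i+1}$ is at most $\lambda_i$. The case $i>p$ is symmetric. The bounds $\beta_0$ and $\beta_k$ express the two end conditions. ∎

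### 3.3 The Algorithm

Fix a column, and label each leaf with its entry. Let $lo(v)$ and $hi(v)$ be the least and greatest labels below $v$. Call $v$ *flat* if they are equal. Let $key(v)=(hi(v),lo(v))$, compared lexicographically.

A list of trees $(B_1,\dots,B_k)$ *represents* all concatenations of a frontier of $B_1$, a frontier of $B_2$, and so on, in that order. The procedure FIT$(v,a,b)$ returns a list representing the frontiers of $v$ that are $(a,b)$-valleys.

Its subroutine CHAIN$(c_1,\dots,c_k;a,b)$ computes the bounds of Lemma 4 with $\lambda_i=lo(c_i)$. It returns the concatenation of the lists FIT$(c_i,\beta_{i-1},\beta_i)$. If any call fails, so does its caller.

FIT$(v,a,b)$:

1. Set $h\leftarrow hi(v)$. If $h>\max(a,b)$, fail. Otherwise the call is *free* if $h\le\min(a,b)$, *left* if $b<h\le a$, and *right* if $a<h\le b$.
2. If $v$ is flat, return $(v)$ if the call is free, and fail otherwise.
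3. If $v$ is a P-node, let $D$ be the set of its flat children with label $h$. If $D\neq\emptyset$, let $v'=P(\text{the other children})$ and return:
   - free: $(P(D\cup\{B\}))$, where $(B)=\text{FIT}(v',\infty,\infty)$;
   - left: $(P(D))$ followed by FIT$(v',a,b)$;
   - right: FIT$(v',a,b)$ followed by $(P(D))$.
4. If $v$ is a P-node and $D=\emptyset$, take a child $c$ with $hi(c)=h$. Let $v'=P(\text{the other children})$, and replace $v$ by $Q(c,v')$.
5. Now $v=Q(c_1,\dots,c_k)$.
   - free: return $(Q(L))$, where $L=\text{CHAIN}(c_1,\dots,c_k;\infty,\infty)$;
   - left: reverse the children if necessary so that $key(c_1)\ge key(c_k)$, and return CHAIN$(c_1,\dots,c_k;a,b)$;
   - right: do the same with $key(c_1)\le key(c_k)$.

Let $U_j$ be the set of rows with a finite entry in column $j$. Columns with $U_j=\emptyset$ are discarded.

RECOGNIZE:

1. Build the Booth–Lueker tree $T_0$ of $U_1,\dots,U_n$.
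2. For $j=1,\dots,n$, locate $U_j$ in $T_{j-1}$ by Lemma 3, and label its leaves from column $j$. If it is a node $v$, replace $v$ by the tree in FIT$(v,\infty,\infty)$. If it is a run $c_1,\dots,c_k$, replace the run by CHAIN$(c_1,\dots,c_k;\infty,\infty)$. Call the result $T_j$.
3. Return $T_n$. If any step fails, report that no conforming order exists.

### 3.4 An Example

The example matrix of [20] has columns $(1,2,2,3,3,2,1,1)$ and $(3,2,3,3,3,2,1,1)$. The tree $T_0$ is a single P-node. Two applications of step 3 of FIT give

$$T_1=P(4,5,P(2,3,6,P(1,7,8))).$$

For the second column, step 3 sets aside rows 4 and 5, and then row 3. What remains is $P(2,6,P(1,7,8))$, where the label 3 occurs only in a child that is not flat. Step 4 rewrites it as $Q(P(1,7,8),P(2,6))$. CHAIN then makes the left call FIT$(P(1,7,8),\infty,2)$, which returns $(1,P(7,8))$. The final tree is

$$T_2=P(4,5,P(3,Q(1,P(7,8),P(2,6)))),$$

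and it represents 96 orders.

### 3.5 Correctness and Complexity

**Lemma 5** *FIT$(v,a,b)$ fails if no frontier of $v$ is an $(a,b)$-valley. Otherwise its list represents exactly those frontiers. A successful free call returns a single tree.*

**Proof.** The last assertion is visible in the procedure. For the others we use induction on the number of leaves. By induction and Lemma 4, CHAIN represents exactly the $(a,b)$-valleys obtainable with its arguments in the given order, and fails if there are none.

Step 1 is correct because a valley attains its maximum at an end, and step 2 is immediate. In a free call the bounds impose nothing. In a left call the last label must be below $h$, so the labels equal to $h$ form a nonempty proper prefix of any acceptable frontier. Right calls are symmetric to left calls.

In step 3, every child outside $D$ contains a label below $h$. In a valley, no member of $D$ can lie between two such children. These children therefore form one block, which must be a valley frontier of $v'$. In a free call, the members of $D$ can be placed around this block in any way. In a left call they must all precede it, in any order. The block must then end with a label at most $b$, while the bound $a\ge h$ holds automatically. These are the sets that step 3 returns.

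In step 4, every child contains a label below $h$, and $c$ contains $h$. So $c$ must be first or last, and the replacement loses no valley.

In step 5, the free case follows because the reverse of a valley is a valley. In a left call, the first child of an acceptable frontier contains $h$. If the last child also contains $h$, then the first lies entirely in the prefix of labels $h$, whereas the last contains a smaller label. In either case the first child has strictly greater key than the last. The discarded direction therefore contributes nothing. ∎

For a P-node $u$ with $d$ children, let $d_1,\dots,d_q$ be the multiplicities of the distinct values of $hi$ among the children. Put

$$e(u)=\log\frac{d!}{d_1!\cdots d_q!}.$$

Let $E_j$ be the sum of $e(u)$ over the P-nodes of $T_{j-1}$ whose leaves all lie in $U_j$, with labels from column $j$.

**Lemma 6** *Column $j$ is processed in $O(N_j+E_j)$ time.*

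**Proof.** The subtrees involved have fewer than $2N_j$ nodes. Compute $lo$ and $hi$ from the bottom up.

Sort the children of each P-node by decreasing $hi$, using multiset sorting [14]. That is, find the median in linear time [4], set aside the values equal to it, and recurse on the smaller values and on the larger ones. A value of multiplicity $d_i$ takes part in at most $1+\log(d/d_i)$ rounds. Since $\log d!\ge d\log d-2d$ and $d_i!\le d_i^{d_i}$, we have

$$\sum_i d_i\log(d/d_i)\le e(u)+2d .$$

The sort thus takes $O(d+e(u))$ time. In a further linear pass, put flat children first among those with equal $hi$, and record the least label below each suffix of the list.

Now $D$ in step 3, or $c$ in step 4, can be taken from the front of the current list, and $v'$ is the remaining suffix. We represent $v'$ by a pointer, and build it only if step 2 returns it. Its $lo$ and $hi$ are available in constant time.

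A call that recurses divides its leaves into at least two disjoint parts. With linked lists, its own work is proportional to the number of parts, apart from building output nodes. There are $O(N_j)$ parts over the whole recursion. Each output tree is attached to a new parent at most once, so building nodes and inserting the result also take $O(N_j)$ time. ∎

The next lemma shows that an expensive column must eliminate many orders.

**Lemma 7** *If column $j$ is processed successfully, then $\Pi(T_j)$ consists of the frontiers of $T_{j-1}$ in which column $j$ is a valley, and*

$$E_j\le 2N_j+\log|\Pi(T_{j-1})|-\log|\Pi(T_j)|.$$

*If it fails, there is no such frontier, and $E_j\le\log|\Pi(T_{j-1})|$.*

**Proof.** By induction $\Pi(T_{j-1})\subseteq\Pi(T_0)$, so $U_j$ is consecutive in every frontier and Lemma 3 applies. The entries outside $U_j$ are infinite. Hence the column is a valley exactly when its restriction to $U_j$ is one. The statements about frontiers now follow from Lemmas 4 and 5. In the case of a run, reversing the parent Q-node reverses both the old run and its replacement, so both directions are treated correctly.

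In a valley frontier, the values of $hi$ along the children of any node also form a valley. Otherwise the greatest label of some child would have smaller labels on both sides.

Consider a P-node $u$ counted in $E_j$. A valley arrangement of its $d$ values is determined by which of them go in the non-increasing part, so there are at most $2^d$ such arrangements. Each comes from $\prod d_i!$ orders of the children. Thus at most a fraction $2^{d-e(u)}$ of the orders at $u$ can occur in a frontier of $T_j$.

Arrangements at different nodes of $T_{j-1}$ are chosen independently, and the degrees $d$ sum to at most $2N_j$. Therefore

$$|\Pi(T_j)|\le 2^{2N_j-E_j}\,|\Pi(T_{j-1})|.$$

For the last assertion, $|\Pi(T_{j-1})|$ is at least the product of $d!$ over its P-nodes. ∎

**Theorem 8** *RECOGNIZE returns a PQ-tree of all conforming orders of $W$, or correctly reports that there are none, in $O(m+n+N+H(W))$ time. It uses the entries only in comparisons within a column.*

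**Proof.** Every conforming order makes each $U_j$ consecutive, so it is a frontier of $T_0$. Lemma 7 then gives correctness. Its inequalities telescope, and $|\Pi(T_0)|\le m!$. Hence the values $E_j$ of the processed columns sum to at most $2N+H(W)$, whether or not the last one fails. Apply Lemma 6. ∎

Theorems 2 and 8 together give the main result.

**Theorem 9** *Given a minimax program with its rows in any order, one can test whether its cost matrix has the valley property, and solve the program if it does, in time*

$$O(m+n+N+H(W))\subseteq O(mn+m\log m).$$

### 3.6 Lower Bounds

Part (a) below is a form of the instance optimality of Afshani, Barbay and Chan [1]. Part (b) allows arithmetic on the entries. It uses Ben-Or's theorem [3]: an algebraic computation tree deciding membership in a subset of $\mathbb R^k$ with $\kappa$ connected components has depth $\Omega(\log\kappa-k)$. The argument for solving is that of the maximum gap lower bound [12].

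**Theorem 10** *Let $m\ge3$.*

*(a) Consider a deterministic comparison algorithm that, on every input, returns a conforming order or correctly reports that none exists. Let $W$ have finite entries and the valley property. On average over the $m!$ rearrangements of its rows, the algorithm makes $\Omega(mn+H(W))$ comparisons.*

*(b) For $n\ge2$, an algebraic computation tree needs depth $\Omega(mn+m\log m)$ to decide the valley property. The same depth is needed to solve programs that are promised to have the property.*

**Proof.** (a) A fixed output is conforming for exactly $|\Pi(W)|$ rearrangements. Each leaf of the ternary comparison tree is therefore reached with probability at most $2^{-H(W)}$. By the entropy bound, the average depth is at least $H(W)/\log3$.

Moreover, all $(m-2)n$ entries in the interior rows of the output must be examined. An unexamined one could be raised above all other entries, making the same output wrong.

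(b) For the term $mn$, take $w_{ij}=i$ for $j<n$ and $w_{in}=m+1-i$. The optimum is $m$. Lowering any one entry by $1/2$ keeps the columns monotone and lowers the optimum to $m-1/2$. So a solver must read every entry.

Columns 1 and $n$ force the order up to reversal. Raising any $w_{ij}$ with $1<i<m$ and $1<j<n$ to $m+1$ thus destroys the valley property. So a recognizer must read $(m-2)(n-2)$ entries. It remains to prove the bound $\Omega(m\log m)$ for two columns, since further columns can be copies.

For solving, let $0<y_i<m+1$, and take the rows $(y_i,\,m+1-y_i)$. Sorting by $y_i$ gives a conforming order. If $x_1$ covers the rows up to some value of $y$, then $x_2$ must cover those from the next value onward. The optimum is therefore $m+1$ minus the largest gap among $0,y_1,\dots,y_m,m+1$. It equals $m$ exactly when $y$ is a permutation of $(1,\dots,m)$. With $O(m)$ extra operations, a solver thus decides a set of $m!$ isolated points, and Ben-Or's theorem applies.

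For recognition, let $k=\lfloor(m-2)/2\rfloor$ and $y\in\mathbb R^k$. Take the rows

$$(y_i,-y_i),\quad(y_i+2,-y_i-1)\quad(1\le i\le k),\qquad(-K,K),\quad(K,-K),$$

where $K=3+\max|y_i|$. Add $2K$ to all entries to make them positive, and repeat the first row if $m$ is odd.

The two rows built from $K$ hold the unique column maxima, so they are the ends of any conforming order. They also hold the minima, so the columns must be monotone in opposite directions. This is possible exactly when no row is strictly below another in both columns, that is, when no difference $y_i-y_{i'}$ lies in $(1,2)$.

The $k!$ permutations of $(3,6,\dots,3k)$ satisfy this condition. On a path between two of them some difference changes sign, and so passes through $3/2$. They therefore lie in different components, and Ben-Or's theorem applies again. ∎

## 4 Mixed Columns

Call a row order *mixed* if it makes each column of $W$ a valley or a mountain, with the shapes not prescribed in advance. Call a cyclic order *good* if every level set is an arc. A row is *extreme* in a column if it holds a maximum or a minimum of that column.

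**Lemma 11** *An order is mixed if and only if its cyclic closure is good and, in each column, one of its two end rows is extreme.*

**Proof.** A valley has a maximum at an end, and its level sets are intervals. A mountain has a minimum at an end, and its level sets are complements of intervals.

Conversely, suppose that the closure is good. If an end row holds a maximum, then every proper level set is an arc avoiding that row, and hence an interval. If an end row holds a minimum, the same applies to the complements of the level sets. ∎

**Theorem 12** *A mixed order can be found, or shown not to exist, in $O(mn+m\log m)$ time. If one exists, the program can be solved in $O(m^2n)$ time.*

**Proof.** For recognition, discard constant columns and treat $\infty$ as an ordinary value. We first represent the good cyclic orders, using the complementation device of A. Tucker [19].

Fix a row $r$. A set avoiding $r$ is an arc exactly when it is an interval in the linear order left by deleting $r$. A set containing $r$ is an arc exactly when its complement is such an interval. So, on the other rows, each column $\min(w_{ij},w_{rj})$ must be a valley and each column $\max(w_{ij},w_{rj})$ must be a mountain. Apply Theorem 8 to these $2n$ columns, reversing comparisons in the latter ones. If it fails there is no mixed order. Otherwise it returns a tree $T$.

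The closures of the frontiers of $T^*=P(r,T)$ are exactly the good cyclic orders. Two rows can be cyclic neighbors exactly when they are adjacent in some frontier of $T^*$. By Lemma 11, we need such a pair that includes an extreme row of every column.

Fix one good cyclic order. The extreme rows of each column form two disjoint arcs in it. The ends of these arcs cut the cycle into at most $\min(m,4n)$ segments, and rows in one segment are extreme in the same columns. For each segment $K$ we compute two sets.

1. *The rows that are extreme in every column where the rows of $K$ are not.* Count, by prefix sums, how many of the corresponding arcs contain each row. This takes $O(m+n)$ time.
2. *The rows that can be adjacent to a row of $K$.* Call a child *outer* if its parent is a P-node or it is an end child of a Q-node. Two leaves can be adjacent exactly when they descend, through outer children only, from two siblings that can be adjacent. Working upward, mark the leaves in $K$ and each node with a marked outer child. Working downward, select each node that can be adjacent to a marked sibling, and each outer child of a selected node. The selected leaves are the required rows. This takes $O(m)$ time.

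A suitable pair exists exactly when the two sets meet for some $K$. The total time is $O(\min(m,4n)(m+n))=O(mn)$. Given a common row, repeat the second computation from that row to find its partner in $K$. Arrange the tree to make them adjacent, and cut the cycle between them.

To solve the program, try each of the $m$ places to cut a good cyclic order. Split each column in two, just after a row where it is largest, and fill the vacated positions with $\infty$. Both parts are valleys, so Theorem 2 solves the split program in $O(mn)$ time. Taking the larger of each pair of variables gives a solution of the original program at no greater cost. Return the best of these $m$ solutions and of the solutions that use one variable alone.

To see that this is optimal, consider an optimum in which no variable covers every row. Its positive variables cover proper arcs, none containing another. Cut just before one such arc $I$. If another arc crosses the cut, its part after the cut lies in $I$ and may be ignored. Each variable is now responsible for an interval that avoids the maxima of its column, and so lies in one part of the split column. This split program has a solution of the same cost. ∎

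The following reduction shows the obstacle to extending Theorem 9. Its bound for mixed programs would give an $O(V^2)$ algorithm for minimum-weight triangle.

**Theorem 13** *Finding the least weight of a triangle in a complete tripartite graph, with parts of size $V$ and non-negative weights, reduces in $O(V^2)$ time to a minimax program with $m=n=3V$ given in mixed order.*

**Proof.** Place the vertices $0,\dots,3V-1$ around a cycle, one part after another. Row $i$ is the step from vertex $i$ to its successor. Let $g$ be the edge weight, and choose $L>3\max g$.

For each vertex $u$ and each $v$ in the next part, give the forward arc from $u$ to $v$ the cost $L\cdot(\text{its length})+g(u,v)$. For fixed $u$, longer arcs cost more. Column $u$ assigns each row the cost of the shortest of these arcs containing it, or $\infty$ if there is none. In the order $0,\dots,3V-1$, the columns of the first two parts are valleys and those of the third are mountains.

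The program asks for a cheapest cover of the cycle by these arcs. A cover has total length at least $3V$, with equality exactly when its arcs form a triangle. Any longer cover costs at least $3VL+L$, which is more than any triangle costs. So the optimum is $3VL$ plus the least weight of a triangle. ∎

## 5 Totally Balanced Costs

A *path* is a sequence $u_0,C_1,u_1,\dots,C_k,u_k$ of distinct rows and level sets such that, among the listed rows, $C_i$ contains exactly $u_{i-1}$ and $u_i$. If $k\ge2$ and a further level set contains exactly $u_0$ and $u_k$ among them, we have a *cycle*. Call $W$ *totally balanced* if it has no cycle.

In a given row order, the *trace* $C^r$ is the set of members of $C$ that precede row $r$. The order is a *nest order* if, for every $r$, the traces $C^r$ of the level sets containing $r$ form a chain under inclusion. A nest order rules out cycles, since the last row of a cycle would violate the condition.

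Every conforming order is a nest order, so valley matrices are totally balanced. The class is strictly larger. It includes all two-column matrices, because a cycle needs three incomparable sets. It also includes costs that increase with distance from a site in a tree [11].

The level sets form an $m\times O(mn)$ incidence matrix. Ordering it [13, 17] and applying the greedy algorithm of Hoffman, Kolen and Sakarovitch [10] takes $O(m^2n)$ time. We work with $W$ directly.

### 5.1 Finding a Nest Order

Sort all the columns. A set *splits* $M$ if it contains some but not all of $M$. We call the following procedure on the set of all rows.

ORDER$(M)$:

1. If no level set splits $M$, output $M$ in any order and return.
2. Let $R$ be the set of rows output so far. Choose a level set $S$ that splits $M$ and maximizes $|S\cap R|$.
3. Call ORDER$(M\cap S)$, and then ORDER$(M\setminus S)$.

This combines the partition refinement of [13, 15] with a rule like maximum cardinality search [18]. The invariant below is a form of the convexity studied by Farber and Jamison [8].

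**Lemma 14** *ORDER runs in $O(mn\log m)$ time. If $W$ is totally balanced, it outputs a nest order.*

**Proof.** Suppose that $W$ is totally balanced. We claim that at the start of each call, no path with $k\ge2$ has both ends in $R$ and all inner rows in $M$. This holds initially, and it passes to the first recursive call.

Suppose that a path violates the claim for the second call. Its ends lie in $R\cup(M\cap S)$, and its inner rows lie in $M\setminus S$. The ends are not both in $R$, so say $u_k\in M\cap S$. Then $u_0\in R\setminus S$, or else $S$ would close a cycle.

The set $C_1$ contains $u_1$ but not $u_k$, so it splits $M$. By the choice of $S$, and since $u_0\in(C_1\cap R)\setminus S$, there is a row $z\in(S\cap R)\setminus C_1$. Put $C_{k+1}=S$, and let $i\ge2$ be least with $z\in C_i$. Then $u_0,C_1,\dots,u_{i-1},C_i,z$ is a path that violates the claim for the current call. This proves the claim.

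When step 1 outputs $M$, any two level sets containing a row $r\in M$ contain all of $M$. Their intersections with $R$ are comparable, by the claim with $k=2$. Hence the output is a nest order.

For the running time, there are fewer than $2m$ calls. If column $j$ is not constant on $M$, its largest splitting set consists of all rows whose entry is below the column's maximum on $M$. Only these sets need be considered. A counting tree over each sorted column maintains $R$ and gives $|S\cap R|$ in $O(\log m)$ time. This totals $O(mn\log m)$.

Store $M$ at the leaves of a binary tree of minimum height, allowing vacant leaves. Each node records the minimum and maximum of every column below it. To split $M$, enumerate the two parts by depth-first searches, pruned with these values. Alternate between the searches, one row at a time, until one ends. This finds a part of size $s\le|M|/2$. Vacate its leaves, update their ancestors, and build a new tree with $s$ leaves for it.

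Suppose that the old tree has $t$ leaves, vacant or not. Any $s+1$ of them have $O(s\log(t/s))$ ancestors, since $t/s\ge2$ and the top $\log s$ levels contain $O(s)$ nodes. Charge $O(n\log(t/s))$ to each moved row. The size of the tree holding that row falls from $t$ to $s$, so its charges telescope to $O(n\log m)$. ∎

### 5.2 Checking the Order and Solving

Number the rows in output order. For each column, insert the rows in this order into a counting tree, and keep every version by path copying. After this $O(mn\log m)$ preparation, any $|C^r|$ can be found in $O(\log m)$ time. The next test adapts Lubiw's comparison of neighboring sets [13].

**Lemma 15** *One can test whether a given order is a nest order in $O(mn\log m)$ time.*

**Proof.** For a level set $C$ containing $r$, call the last member of $C^r$ its *predecessor*, using 0 if the trace is empty. For each row $r$ and column $j$, group the level sets containing $r$ by predecessor. Take the smallest and largest set of each group as *representatives*.

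There are at most $2m$ groups per column. To list them, scan the column with a stack. At row $r$, pop the rows whose entries are at least $w_{rj}$, and then push $r$. The predecessor of $S_j(t)$ is the topmost row of the old stack whose entry is at most $t$. For $t\ge w_{rj}$, this is a popped row or the row left on top, or 0 if none is left. The stack entries delimit the thresholds of each group, so binary search finds its representatives.

Radix sort all representatives by $(r,|C^r|)$. Check the rows in increasing order, assuming that all rows before $r$ have passed. For each two successive representatives $C,C'$ of $r$, test whether $C^r\subseteq C'^r$. This is trivial if $C^r$ is empty. Otherwise let $p$ be the predecessor of $C$. Since $p$ has passed, the inclusion holds exactly when $p\in C'$ and $|C^p|\le|C'^p|$. Each test takes $O(\log m)$ time, and a failure exhibits two incomparable traces.

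Suppose that all tests for $r$ succeed, and let $C,C'$ be any level sets containing $r$, with predecessors $p\le p'$. If $p=p'$, their traces are both empty or are comparable because $p$ has passed. If $p<p'$, consider the largest set in the group of $C$ and the smallest in the group of $C'$. Their traces are comparable, and only the second contains $p'$. Hence $C^r\subseteq C'^r$. ∎

**Theorem 16** *For $m\ge2$, one can test whether $W$ is totally balanced, and solve the program if it is, in $O(mn\log m)$ time.*

**Proof.** Lemmas 14 and 15 give the test and a nest order. The program is equivalent to covering the rows by sets $S_j(t)$ with finite $t$, at cost $t$. Indeed, a cover gives a solution by taking the largest chosen threshold in each column, and a solution gives a cover by rounding down. We apply the greedy method of [10].

Start with $y=0$. The *slack* of a set $C$ is its cost minus $\sum_{i\in C}y_i$. For $r=m,\dots,1$, set $y_r$ to the least slack of a set containing $r$. If $y_r>0$, call $r$ *positive*, and let $C_r$ be a set containing $r$ that now has slack zero and, subject to this, has the largest trace. Then, for positive $r$ in increasing order, select $C_r$ if $r$ is not yet covered.

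Slacks remain non-negative, so every cover costs at least $\sum y_i$. Also, $C_r$ contains no positive row before $r$, because its slack was already zero.

The selected sets cover all positive rows. If $y_u=0$, some set containing $u$ reached slack zero at a positive row $r>u$. By the nest property and the choice of $C_r$, we have $u\in C_r$. If $C_r$ is not selected, then $r\in C_z$ for a selected set with $z<r$. Since $z\notin C_r$, the nest property gives $C_r^{\,r}\subseteq C_z^{\,r}$. So $u$ is covered in either case.

If $C_z$ and $C_r$ are selected with $z<r$, then $z\in C_z\setminus C_r$ and $r\in C_r\setminus C_z$. A positive row in both sets would come after $r$ and violate the nest property. Each positive row is thus covered exactly once. The selected sets have slack zero, so they cost $\sum y_i$ and are optimal.

In each column, the sets containing $r$ form a suffix of the sorted thresholds. A segment tree supports subtraction on a suffix, and finds the last minimum of a suffix, in $O(\log m)$ time. Comparing the $n$ candidates by slack and then by trace size takes $O(n\log m)$ time per row. Coverage is tested in $O(n)$ time per row against the largest selected threshold in each column. ∎

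## 6 Application

Suppose that $n$ voters rank $m$ alternatives, with ties allowed, and that we can only ask a voter to compare two alternatives. Let $w_{ij}$ be the rank that voter $j$ gives to alternative $i$. The preferences are *possibly single-peaked* on an axis exactly when that axis is a conforming order [9].

By Theorem 8, $O(mn+m\log m)$ questions suffice to obtain a PQ-tree of all such axes, or to show that there are none. Given an axis, $O(m)$ further questions per voter recover that voter's ranking, by finding a minimum and merging the two sides. This extends the total bound that follows from Conitzer's work [6] from strict preferences to arbitrary ties.
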